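\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\No}{\mathbf{No}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\title{Birthday Functions and the Axiom of Choice: a Dichotomy for NIP Theories and Analytical Representation of Ordered Fields and Convex Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representation theorems for ordered structures are usually proved by extending an embedding along a well-ordering. We ask for which first-order theories a transfinite construction of this kind requires the full axiom of choice. A birthday function on a model arranges its elements in well-ordered generations, so that the joint type of each generation over the earlier ones is determined by the types of its members. Let $T$ be a complete NIP theory with infinite models in a well-orderable language. Consider the statement that every model of $T$ has an elementary extension with a birthday function. We prove that if $T$ is not distal, this statement is equivalent to the axiom of choice over ZF. If $T$ is distal, it holds in Cohen's basic model, where the reals cannot be well-ordered. As an application, in Cohen's model every ordered field embeds in the surreal numbers, and the embedding can be chosen to fix $\R$ when the field contains $\R$. It follows that Gorokhovik's representation of asymmetric convex cones by step-linear functions holds in that model, although it is not provable in ZF with dependent choice (provided ZF is consistent).
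\end{abstract}

\noindent\textbf{Keywords:} Axiom of choice, Distal theory, Surreal numbers, Conical halfspace, Step-linear function

\noindent\textbf{MSC Classification:} 03E25, 03C45, 12J15, 52A05, 06F20

\section{Introduction}\label{sec1}

Lexicographic representations are needed wherever an order fails to be Archimedean. In convex analysis they describe semispaces, halfspaces and faces \cite{Klee,Gor,Scott}. In algebra they appear in the embedding theorems for ordered groups \cite{Hahn}, ordered vector spaces \cite{HW}, and valued or ordered fields \cite{Kap,Conway}.

Our starting point is the paper \cite{Gor}. There an asymmetric conical halfspace is split into a chain of open components, and a linear function is attached to each component. These functions combine into a step-linear function that describes the halfspace. The components are canonical, but the linear functions come from the axiom of choice (AC).

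The role of AC in such results has been examined mainly for Hahn's theorem. Gluschankof \cite{Glu} proved it from a weaker principle in set theory with atoms, and Ehrlich \cite{EhrMO} asked whether it is equivalent to AC in ZF. The choice needed for maximal convex subsets is studied in \cite{Yosh}. Here we examine the construction that underlies the embedding theorems, for all theories without the independence property (NIP theories). The answer is given by Simon's notion of distality \cite{Simon}. Other links between structural dividing lines and fragments of choice can be found in \cite{KTV} for constraint satisfaction problems and in \cite{YZ} for permutation groups.

In Section \ref{sec2} we introduce birthday functions, which allow an embedding to be extended to many elements at once. They are modelled on the birthdays of Conway's surreal numbers \cite{Conway} and on Ehrlich's simplicity hierarchies \cite{Ehr}. We write $\B(T)$ for the statement that every model of $T$ has an elementary extension with a birthday function.

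The main result, Theorem \ref{main}, concerns complete NIP theories with infinite models in well-orderable languages. In Section \ref{sec3} we show that $\B(T)$ holds in Cohen's basic model when $T$ is distal. In Section \ref{sec4} we show that $\B(T)$ is equivalent to AC when $T$ is not distal. Thus the construction requires AC for rational vector spaces but not for ordered ones. It requires AC for algebraically closed fields, with or without a valuation, but not for real closed or $p$-adically closed fields.

In Section \ref{sec5} we embed every ordered field of Cohen's model in the surreal numbers, fixing $\R$ if the field contains it. Section \ref{sec6} deduces the representation theorems of \cite{Gor} in that model and shows that dependent choice does not suffice for them.

The closest precedent for the method of Section \ref{sec3} is the construction of a Hamel basis of $\R$ in Cohen's model by induction on finite supports \cite{BSWY}. Amalgamation over mutually generic extensions is also a central theme of \cite{LZ}.

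\medskip

The rest of this section fixes the terminology and lists the known results that we use. We work in ZF unless stated otherwise. Independence statements assume the consistency of ZF.

The letter $T$ always denotes a complete first-order theory with infinite models in a well-orderable language. We code $T$ by a set of ordinals, so that it belongs to the inner model $L[T]$ of ZFC. Variables and parameters may be finite tuples.

Let $M\models T$. A set $\Sigma$ of formulas with parameters in $M$ \textit{implies} a formula $\varphi$ if some finite conjunction of members of $\Sigma$ implies $\varphi$ in $M$. A \textit{type over} $B\subseteq M$ is a set of formulas over $B$, in fixed variables, that is finitely satisfiable in $M$ and contains each such formula or its negation. The type of $c$ over $B$ is $\tp(c/B)$.

A formula $\varphi(u,y)$ \textit{shatters} $b_1,\dots,b_n$ if for every $S\subseteq\{1,\dots,n\}$ some $a$ satisfies $\varphi(a,b_i)$ exactly for $i\in S$. The theory $T$ is \textit{NIP} if for each $\varphi$ the possible values of $n$ are bounded.

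An NIP theory is \textit{distal} if for each $\varphi(u,y)$ there is a formula $\theta(u,y_1,\dots,y_k)$, $k\ge1$, with the following property. For every $a$ and every finite set $S$ of $y$-tuples with $|S|\ge2$, there are $b_1,\dots,b_k\in S$ such that $\theta(u,b_1,\dots,b_k)$ is satisfied by $a$ and, for each $b\in S$, implies $\varphi(u,b)$ or implies $\neg\varphi(u,b)$.

Both definitions say that certain sentences belong to $T$, so they have the same meaning in $L[T]$. All o-minimal theories, Presburger arithmetic and the theory of $\mathbb{Q}_p$ are distal. Stable theories and the theories of algebraically closed valued fields are NIP and not distal \cite{Simon,Guide}.

By \cite[Theorem 21]{CS} (see also \cite{CGS}), the above definition of distality is equivalent in ZFC to the original one of \cite{Simon}. This gives part (ii) of the next lemma. Part (i) is the usual bound on alternation \cite{Guide}.

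\begin{lemma}[ZFC]\label{nip}
Let $T$ be NIP.

(i) For every indiscernible sequence $(a_i)_{i<\omega}$ and formula $\psi(u,v)$ there is $n$ such that no instance $\psi(u,d)$ alternates in truth value along a sequence having the type of $(a_0,\dots,a_n)$.

(ii) If $T$ is not distal, there are a densely ordered indiscernible sequence $J_1+J_2+J_3$ and tuples $a,b$ such that $J_1+a+J_2+J_3$ and $J_1+J_2+b+J_3$ are indiscernible, while $J_1+a+J_2+b+J_3$ is not. Here the $J_i$ are nonempty, and neither of the two cuts has an adjacent element.
\end{lemma}

Cohen's basic model is $\N=L(A)$, where $A\subseteq2^\omega$ is the set of terms of a generic $\omega$-sequence of Cohen reals over $L$.

\begin{lemma}[\cite{HL}; see also \cite{Jech}]\label{cohen}
The following hold in $\N$, which is a model of ZF.

(i) The set $A$ is dense in $2^\omega$ and has no infinite well-orderable subset.

(ii) There is a class function $D$, definable from $A$, such that for each finite sequence $s$ from $A$ the sets $D(\alpha,s)$, with $\alpha$ an ordinal, are exactly the sets definable from $A$, $s$ and ordinals. Every set has this form.

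(iii) (Continuity.) Suppose a statement with parameters $A$ and ordinals holds of distinct $a_1,\dots,a_n\in A$. Then there are pairwise disjoint basic open sets $U_i\ni a_i$ such that it holds of all $a_1',\dots,a_n'$ with $a_i'\in A\cap U_i$.

(iv) The Boolean prime ideal theorem holds. Hence filters extend to ultrafilters, and the compactness theorem holds for all first-order languages.
\end{lemma}

Finally, $\No$ denotes the class of surreal numbers, regarded as sign sequences of ordinal length.

\begin{lemma}[\cite{Conway,Gonshor}]\label{no}
The class $\No$ is a real closed field containing $\R$. If $S<S'$ are subsets of $\No$, there is a unique shortest element between them. The normal form identifies $\No$, as an ordered $\R$-algebra, with the field of series $\sum r_\gamma\omega^\gamma$ that have real coefficients and whose supports are reverse well-ordered subsets of $\No$.
\end{lemma}

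Lemma \ref{no} needs no choice. The shortest element is found by recursion on its signs. The other assertions concern finitely many numbers or series at a time. These are coded by a set of ordinals and so lie in an inner model of ZFC, and the recursive operations involved are absolute.

\section{Birthday functions on models}\label{sec2}

Tuples $c_1,\dots,c_n$ of a model $M$ are called \textit{orthogonal over} $B\subseteq M$ if every formula in $\tp(c_1,\dots,c_n/B)$ is implied by a conjunction
$$
\chi_1(y_1)\wedge\dots\wedge\chi_n(y_n),\qquad \chi_i\in\tp(c_i/B).
$$
This is the usual weak orthogonality of their types.

\begin{definition}
A map $\rho$ from $M$ to the ordinals is a \textit{birthday function} if, for every $\beta$, any finitely many distinct elements of birthday $\beta$ are orthogonal over
$$
M_{<\beta}:=\{c\in M\mid\rho(c)<\beta\}.
$$
The principle $\B(T)$ states that every model of $T$ has an elementary extension with a birthday function.
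\end{definition}

\begin{example}
Every injection into the ordinals is a birthday function, so AC implies $\B(T)$. In general, distinct elements of birthday $\beta$ have distinct types over $M_{<\beta}$, as one sees from the formula $y_1\ne y_2$. Hence a birthday function on a set without structure must be injective.

On a dense linear order, the definition says that any two elements of the same birthday are separated by an older one. The length of a sign sequence has this property on the linear order $\No$.
\end{example}

Let $\mathfrak{M}$ be a model of $T$, which may be a definable class with a definable satisfaction relation. A \textit{selector} for $\mathfrak{M}$ is a definable function that assigns a realization to each type in one variable over a subset of $\mathfrak{M}$.

The field $\No$ has a selector. By quantifier elimination, a type over $B$ describes either an element of the real closure of $\mathbb{Q}(B)$ in $\No$ or a cut in that field. In the second case we take the shortest element of the cut.

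\begin{proposition}\label{embed}
If $\mathfrak{M}\models T$ has a selector, then every model $M$ of $T$ with a birthday function embeds elementarily in $\mathfrak{M}$.
\end{proposition}

\begin{proof}
We define an elementary map $f$ by recursion on birthdays, starting from the empty map and taking unions at limits. Suppose $f$ is defined on $M_{<\beta}$. Send each $c$ of birthday $\beta$ to the selected realization of $f(\tp(c/M_{<\beta}))$.

Let a formula $\varphi$ over $M_{<\beta}$ hold of distinct $c_1,\dots,c_n$ of birthday $\beta$, and take $\chi_i$ as in the definition of orthogonality. The map $f$ preserves the sentence $\forall y(\bigwedge_i\chi_i(y_i)\to\varphi(y))$ and each statement $\chi_i(c_i)$. Therefore it preserves $\varphi(c_1,\dots,c_n)$.
\end{proof}

\begin{theorem}\label{main}
Let $T$ range over complete NIP theories with infinite models in well-orderable languages.

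(i) In $\N$, the principle $\B(T)$ holds for every distal $T$.

(ii) In ZF, if $T$ is not distal, then $\B(T)$ is equivalent to AC.

(iii) There is a model of ZF in which $\B(T)$ fails for every $T$.
\end{theorem}

Part (i) is proved in Section \ref{sec3}, and parts (ii) and (iii) in Section \ref{sec4}.

\section{Internal structure of distal models in Cohen's model}\label{sec3}

Throughout this section we work in $\N$ and fix a model $X$ of $T$.

\subsection{Supports and specialization}

By compactness, $X$ has an elementary extension $X_0$ equipped with Skolem functions. Indeed, a finite part of the elementary diagram of $X$ has a well-orderable model, and such a model can be Skolemized.

Let $I$ be the set of finite subsets of $A$. Fix an ultrafilter $\mathcal{U}$ on $I$ that contains $\{i\in I\mid a\in i\}$ for every $a\in A$. Put
$$
X_{n+1}:=X_n^I/\mathcal{U},
$$
and let $M$ be the direct limit under the diagonal embeddings. In the presence of Skolem functions \L o\'s's theorem needs no choice. Thus we may regard $X\preceq X_0\preceq X_1\preceq\dots$ as an elementary chain with union $M$.

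Fix a finite set $E\subset A$ such that $X$ and the whole construction are definable from $A$, ordinals and the members of $E$. From now on $F$, $G$ and $P$ denote finite subsets of $A\setminus E$. Let $\N_F$ be the class of sets definable from $A$, ordinals and the members of $E\cup F$, and put
$$
M_F:=M\cap\N_F.
$$
The sets $M_F$ increase with $F$ and cover $M$. If $s_F$ is the lexicographically increasing enumeration of $E\cup F$, then $M_F$ is canonically well-ordered by assigning to $c$ the least $\alpha$ with $c=D(\alpha,s_F)$.

The ultrapowers allow us to remove points from supports while preserving a given formula.

\begin{lemma}\label{spec}
Let $c_j\in M_{F_j}$ for $j=1,\dots,m$, and let $M\models\varphi(c_1,\dots,c_m)$. For every $P$ there are $c_j'\in M_{F_j\setminus P}$ such that $M\models\varphi(c_1',\dots,c_m')$, and $c_j'=c_j$ whenever $F_j\cap P=\varnothing$.
\end{lemma}

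\begin{proof}
All the $c_j$ lie in some $X_n$. Write $c_j=D(\alpha_j,s_{F_j})$. For $\sigma:P\to A$, let $c_j[\sigma]$ be the value obtained when each entry $p\in P$ of $s_{F_j}$ is replaced by $\sigma(p)$.

By continuity there are basic open sets $U_p\ni p$, $p\in P$, such that
$$
c_1[\sigma],\dots,c_m[\sigma]\in X_n\quad\text{and}\quad X_n\models\varphi(c_1[\sigma],\dots,c_m[\sigma])
$$
whenever $\sigma(p)\in A\cap U_p$ for all $p$. For $\mathcal{U}$-almost all $i\in I$, every set $i\cap U_p$ is nonempty. For such $i$, let $\sigma_i(p)$ be its least point.

Let $c_j'\in X_{n+1}$ be the class of the function $i\mapsto c_j[\sigma_i]$. By \L o\'s's theorem these elements satisfy $\varphi$. Basic open sets are coded by integers, so the definition of $c_j'$ does not use the points of $P$. Hence $c_j'\in M_{F_j\setminus P}$. If $F_j\cap P=\varnothing$, the function is constant and $c_j'=c_j$.
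\end{proof}

\begin{corollary}\label{least}
We have $M_F\cap M_G=M_{F\cap G}$. Consequently, for each $c\in M$ there is a least set $F$ with $c\in M_F$, denoted by $\supp c$.
\end{corollary}

\begin{proof}
Given $c\in M_F\cap M_G$, apply Lemma \ref{spec} to the formula $y_1=y_2$ with $c_1=c_2=c$, $F_1=F$, $F_2=G$ and $P=F\setminus G$.
\end{proof}

\subsection{Orthogonality of the layers}

For the rest of this section $T$ is distal. Distality is used only in the next lemma.

\begin{lemma}\label{one}
Let $a\in A\setminus(E\cup G)$, let $b$ be a tuple from $M_G$, and let $c=(c_1,\dots,c_m)$ with $c_j\in M_{F_j}$. If $M\models\varphi(b,c)$, then some formula over
$$
Z:=\bigcup_{j=1}^m M_{F_j\setminus\{a\}}
$$
is satisfied by $b$ and implies $\varphi(u,c)$.
\end{lemma}

\begin{proof}
Fix presentations of the $c_j$ as in Lemma \ref{spec}, and let $c[a']$ be the tuple obtained by replacing $a$ with $a'\in A$. Call $a'$ \textit{bad} if $c[a']$ is a tuple from $M$, $M\models\varphi(b,c[a'])$, and no formula in $\tp(b/Z)$ implies $\varphi(u,c[a'])$.

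This property is defined from $A$, ordinals and the points of
$$
S:=(E\cup G\cup F_1\cup\dots\cup F_m)\setminus\{a\}.
$$
Suppose $a$ is bad. By continuity there is a basic open set $U\ni a$, disjoint from $S$, such that all points of the infinite set $A\cap U$ are bad.

Let $\theta(u,y_1,\dots,y_k)$ be the formula that distality provides for $\varphi$, and pick distinct $a_0,\dots,a_k\in A\cap U$. There is a formula $\eta(u,d)$ that is satisfied by $b$, implies every $\varphi(u,c[a_i])$, and takes its parameters from at most $k$ of the tuples $c[a_i]$. If these tuples are not all equal, it is an instance of $\theta$. Otherwise it is $\varphi(u,c[a_1])$. After renumbering, $d$ comes from $c[a_1],\dots,c[a_k]$.

Apply Lemma \ref{spec} with $P=\{a_1,\dots,a_k\}$ to the statement
$$
\eta(b,d)\wedge\forall u\bigl(\eta(u,d)\to\varphi(u,c[a_0])\bigr).
$$
The tuples $b$ and $c[a_0]$ are unchanged, since their supports miss $P$. Each entry of $d$ lies in some $M_{(F_j\setminus\{a\})\cup P}$, so it is replaced by an element of $Z$. Thus $a_0$ is not bad, a contradiction.
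\end{proof}

Put
$$
M_F^-:=\bigcup_{G\subsetneq F}M_G,\qquad M^F:=\bigcup_{G\not\supseteq F}M_G,\qquad M_{(n)}:=\bigcup_{|G|<n}M_G.
$$

\begin{proposition}\label{boundary}
For every tuple $c$ from $M_F$, the type $\tp(c/M_F^-)$ implies every formula in $\tp(c/M^F)$.
\end{proposition}

\begin{proof}
Write $F=\{a_1,\dots,a_n\}$ and put
$$
Q_i:=M_F^-\cup\bigcup_{j>i}M^{\{a_j\}},\qquad 0\le i\le n.
$$
Then $Q_0=M^F$ and $Q_n=M_F^-$. It suffices to show that $\tp(c/Q_i)$ implies every formula in $\tp(c/Q_{i-1})$.

Such a formula has the form $\varphi(b,y,d)$, where the supports of the entries of $b$ omit $a_i$ and $d$ is a tuple from $Q_i$. Apply Lemma \ref{one} to $a_i$, $b$ and $(c,d)$. We obtain a formula $\eta(u,d')$ that is satisfied by $b$ and implies $\varphi(u,c,d)$. The support of each entry of $d'$ is contained in $F\setminus\{a_i\}$ or in the support of an entry of $d$. Hence $d'$ is a tuple from $Q_i$. The formula
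$$
\forall u\bigl(\eta(u,d')\to\varphi(u,y,d)\bigr)
$$
therefore belongs to $\tp(c/Q_i)$, and it implies $\varphi(b,y,d)$.
\end{proof}

\begin{corollary}\label{layers}
Let $F_1,\dots,F_k$ be distinct sets of size $n$, and let $c_i$ be a tuple from $M_{F_i}$. Every formula in $\tp(c_1,\dots,c_k/M_{(n)})$ is implied by a conjunction $\bigwedge_i\chi_i(y_i)$ with $\chi_i\in\tp(c_i/M_{F_i}^-)$.
\end{corollary}

\begin{proof}
Let $\varphi$ be such a formula. Its parameters and the entries of $c_2,\dots,c_k$ lie in $M^{F_1}$. By Proposition \ref{boundary}, some $\chi_1\in\tp(c_1/M_{F_1}^-)$ implies $\varphi(y_1,c_2,\dots,c_k)$. Since $M_{F_1}^-\subseteq M_{(n)}$, the formula $\forall y_1(\chi_1\to\varphi)$ belongs to $\tp(c_2,\dots,c_k/M_{(n)})$. Now use induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $c\in M$, let $\alpha(c)$ be the least $\alpha$ with $c=D(\alpha,s_{\supp c})$. Take an ordinal $\lambda$ greater than all the $\alpha(c)$, and define
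$$
\rho(c):=\lambda\cdot|\supp c|+\alpha(c).
$$

Let $c_1,\dots,c_k$ be distinct elements with $\rho(c_i)=\beta$. Their supports $F_1,\dots,F_k$ have a common size $n$. They are distinct, because $c$ is determined by $\supp c$ and $\alpha(c)$. Also $M_{(n)}\subseteq M_{<\beta}\subseteq M_{(n+1)}$.

Let $\varphi\in\tp(c_1,\dots,c_k/M_{<\beta})$. Group those parameters of $\varphi$ whose supports have size $n$ according to their supports. Adjoin the group with support $F_i$ to $c_i$, and treat the other groups as additional tuples. Apply Corollary \ref{layers} to all these tuples, and then substitute the parameters back.

The formulas for the additional tuples become true sentences. The remaining formulas belong to the types $\tp(c_i/M_{<\beta})$, and their conjunction implies $\varphi$. So $\rho$ is a birthday function on the elementary extension $M$ of $X$.
\end{proof}

\section{Birthday functions and non-distal theories}\label{sec4}

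We return to ZF. In this section $T$ is NIP.

\subsection{Critical formulas of a type}

A cut in $\No$ is determined by a well-ordered family of bounds. We show that an analogous statement holds for every model of an NIP theory that has a birthday function.

Let $\rho$ be a birthday function on $M$. Write formulas over $M$ as $\psi(u,d)$, where $\psi$ has no parameters and $d=(d_1,\dots,d_m)$ has distinct entries. The \textit{weight} of this formula is the natural sum of ordinals
$$
w(d):=\omega^{\rho(d_1)}\oplus\dots\oplus\omega^{\rho(d_m)},
$$
and its \textit{pattern} is $(\psi,\rho(d_1),\dots,\rho(d_m))$. The set of patterns is canonically well-ordered.

\begin{definition}
Let $r(u)$ be a type over $M$. A member of $r$ is \textit{critical} if it is not implied by the members of $r$ of smaller weight.
\end{definition}

By induction on weight, each member of $r$ is implied by critical members of no greater weight.

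\begin{proposition}\label{critical}
A type $r$ over $M$ has only finitely many critical members of each pattern.
\end{proposition}

\begin{proof}
Suppose there are infinitely many critical formulas $\psi(u,d)$ of one pattern, and let $n\ge2$. By the finite sunflower lemma and the pigeonhole principle, $n$ of the tuples $d$ agree on a set of coordinates and have nonempty, pairwise disjoint sets of remaining entries.

Let $\beta$ be the largest birthday of a remaining entry, and put $B:=M_{<\beta}$. After permuting coordinates, the tuples have the form
$$
d^i=(h,f^i,g^i),\qquad i=1,\dots,n.
$$
Here $h$ is the common part, $f^i$ is a nonempty tuple of elements of birthday $\beta$, and $g^i$ is a tuple from $B$.

For each $i$ let $\psi_i$ be either $\psi$ or $\neg\psi$. We claim that
\begin{equation}\label{shatter}
M\models\exists u\,\exists z\ \bigwedge_{i=1}^n\psi_i(u,z,f^i,g^i).
\end{equation}
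Suppose not. The entries of $f^1,\dots,f^n$ are distinct elements of birthday $\beta$. So there are $\chi_i\in\tp(f^i/B)$ such that
\begin{equation}\label{forbid}
\bigwedge_i\chi_i(y_i)\quad\text{implies}\quad\neg\exists u\,\exists z\ \bigwedge_i\psi_i(u,z,y_i,g^i).
\end{equation}
Consider the formulas
$$
\delta_i(u):=\exists y\bigl(\chi_i(y)\wedge\psi_i(u,h,y,g^i)\bigr).
$$
Their parameters come from $h$ and $B$, so their weights are less than $w(h)\oplus\omega^\beta\le w(d^i)$. Moreover, $\psi_i(u,d^i)$ implies $\delta_i(u)$.

If $\psi_i=\psi$, this gives $\delta_i\in r$. If $\psi_i=\neg\psi$, then $\neg\delta_i$ implies the critical formula $\psi(u,d^i)$. Hence $\neg\delta_i\notin r$, and again $\delta_i\in r$. So some tuple of $M$ satisfies all the $\delta_i$. Its witnesses contradict \eqref{forbid}, with $z=h$. This proves \eqref{shatter}.

Thus $\psi$, with $(u,z)$ as its first group of variables, shatters the $n$ tuples $(f^i,g^i)$. There are only finitely many ways to group the variables of $\psi$, and $n$ is arbitrary. This contradicts NIP.
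\end{proof}

\subsection{Recovering a well-ordering}

The next lemma uses the insertion argument behind Simon's base change lemmas \cite{Simon}.

\begin{lemma}[ZFC]\label{config}
If $T$ is not distal, there are a formula $\varphi(u,y)$ and sequences $(a_i)_{i<\omega}$, $(c_j)_{j<\omega}$ in a model of $T$ with the following properties.

(i) The sequence $(a_i)$ is indiscernible, and $\varphi(a_i,c_j)$ holds for all $i,j$.

(ii) For every $\psi(u,v)$ there is $n$ such that, whenever $i_1<\dots<i_n$ and $j_1<\dots<j_n$,
\begin{equation}\label{few}
\neg\exists v\ \bigwedge_{k=1}^n\Bigl(\psi(a_{i_k},v)\wedge\forall u\bigl(\psi(u,v)\to\varphi(u,c_{j_k})\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Work in a sufficiently saturated and homogeneous model. Take $J=J_1+J_2+J_3$, $a$ and $b$ from Lemma \ref{nip}(ii). A tuple witnessing the failure of indiscernibility must contain both $a$ and $b$. So there are a finite tuple $e$ from $J$ and a formula $\varphi(u,y,e)$ that fails at $(a,b)$ but holds at increasing pairs from $J$ placed in the same way relative to $e$.

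Choose disjoint open intervals $J'$ and $J''$ around the first and the second cut, both missing $e$. Let $q_{m,n}$ be the type over $e$ of an increasing $m$-tuple from $J'$ followed by an increasing $n$-tuple from $J''$.

These types have an exchange property. Take a realization of $q_{m,n}$, a place for insertion in its first list, and a member $c$ of its second list. Then there is $a'$ with $\neg\varphi(a',c,e)$ such that inserting $a'$ at that place and deleting $c$ gives a realization of $q_{m+1,n-1}$. Indeed, $J_1+J_2+b+J_3$ is indiscernible. So an automorphism over $e$ moves the given realization into $J'\cup J''\cup\{b\}$, with $c$ going to $b$ and the place of insertion going to the first cut. There $a'=a$ works, because $J_1+a+J_2+J_3$ is indiscernible.

Take increasing sequences $(a_i)$ in $J'$ and $(c_j)$ in $J''$. They satisfy (i). Starting from $(a_{i_1},\dots,a_{i_n};c_{j_1},\dots,c_{j_n})$, use the exchange property $n$ times. At step $k$, insert $a_k'$ immediately after $a_{i_k}$ and delete $c_{j_k}$. The resulting sequence
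$$
(a_{i_1},a_1',\dots,a_{i_n},a_n')
$$
realizes $q_{2n,0}$, and $\neg\varphi(a_k',c_{j_k},e)$ holds for each $k$.

If $v=d$ violated \eqref{few}, then $\psi(u,d)$ would alternate along this sequence. For large $n$ this is excluded by Lemma \ref{nip}(i). Finally, append $e$ to each $c_j$ to remove the parameters from $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We have seen that AC implies $\B(T)$. Conversely, assume $\B(T)$ and let $Y$ be an infinite linearly ordered set. We show that $Y$ can be well-ordered. In ZF this implies AC \cite[Theorem 9.1]{Jech}.

Apply Lemma \ref{config} in $L[T]$. There, name the $a_i$ by constants and add Skolem functions. By Ramsey's theorem and compactness, there is an indiscernible sequence in this language that satisfies every formula true of all increasing tuples from $(c_j)$. Its Ehrenfeucht--Mostowski type defines, without choice, a term model over any infinite linear order. In this way we obtain a model $X\models T$ containing tuples $(a_i)_{i<\omega}$ and $(c_x)_{x\in Y}$.

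Let $M\succeq X$ have a birthday function. The following facts hold in $M$, since they are expressed by formulas about finitely many of these tuples at a time:
\begin{itemize}
\item $\varphi(a_i,c_x)$ holds for all $i$ and $x$;
\item \eqref{few} holds for increasing tuples of the $c_x$;
\item every formula over $M$ changes truth value only finitely often along $(a_i)$.
\end{itemize}
Hence the formulas over $M$ satisfied by all but finitely many $a_i$ form a type $r(u)$. It contains every $\varphi(u,c_x)$. By \eqref{few}, each single member of $r$ implies $\varphi(u,c_x)$ for only finitely many $x$.

For a finite set $s$ of patterns, let $\Sigma_s$ be the set of critical members of $r$ with pattern in $s$. It is finite by Proposition \ref{critical}, so its conjunction belongs to $r$. Therefore
$$
Y_s:=\{x\in Y\mid\Sigma_s\text{ implies }\varphi(u,c_x)\}
$$
is finite. The critical members imply all members of $r$, so the sets $Y_s$ cover $Y$.

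The finite sets of patterns are canonically well-ordered. Order the points of $Y$ first by the least $s$ with $x\in Y_s$, and then by the given linear order. This is a well-ordering.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
We first show that a model $M$ of $T$ with a birthday function admits an injection $j$ into the class of sets of ordinals. Suppose $j$ is defined on $M_{<\beta}$. The lexicographic order on sets of ordinals then gives a linear order on the formulas over $M_{<\beta}$.

Let $\rho(c)=\beta$. The formulas over $M_{<\beta}$ are exactly those of weight less than $\omega^\beta$. So the critical members of $\tp(c/M)$ with parameters in $M_{<\beta}$ determine $\tp(c/M_{<\beta})$, which in turn determines $c$ among the elements of birthday $\beta$. By Proposition \ref{critical}, ordering these critical members by pattern and then by the linear order arranges them in a transfinite sequence. Replace their parameters by their $j$-images, and let $j(c)$ be the canonical code of this sequence together with $\beta$. This completes the recursion.

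Every linearly ordered set injects into an Ehrenfeucht--Mostowski model of $T$. Hence $\B(T)$ implies that every linearly ordered set $Y$ injects into the power set of an ordinal. In particular, there is a function choosing a nonempty proper subset of each subset of $Y$ with at least two elements: split the subset at the least ordinal on which its members disagree.

The atoms of Mostowski's ordered model admit no such function, as an interval between consecutive points of a support shows. By the Jech--Sochor theorem \cite[Theorem 6.1]{Jech}, a linearly ordered set with no such function also exists in a model of ZF.
\end{proof}

\section{Analytical representation of ordered fields}\label{sec5}

Proposition \ref{embed} produces field embeddings into $\No$, but they may move real numbers by infinitesimals. For convex cones we need embeddings that fix $\R$, which is not well-orderable in $\N$. The layers of Section \ref{sec3} provide them.

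\begin{theorem}\label{fields}
In $\N$, every ordered field embeds in $\No$. If the field contains $\R$, the embedding can be chosen to be the identity on $\R$.
\end{theorem}

\begin{proof}
By compactness, the field is contained in a real closed field $X$. The theory of real closed fields is distal, so the first assertion follows from Theorem \ref{main}(i) and Proposition \ref{embed}.

Now let $\R\subseteq X$. Construct $M$ as in Section \ref{sec3}, choosing $E$ so that the inclusion of $\R$ in $M$ also belongs to $\N_\varnothing$. We define by recursion an increasing sequence of elementary maps
$$
f_n:M_{(n)}\to\No.
$$
Each $f_n$ will belong to $\N_\varnothing$ and fix the reals in its domain. The map $f_0$ is empty. Suppose $f_n$ is given, and let $|F|=n$.

Let $Q$ be the field generated by $M_F^-$, and let $k\subseteq Q$ be the field generated by $\R\cap M_F^-$. For $F=\varnothing$ both fields are $\mathbb{Q}$. The restriction of $f_n$ to $M_F^-$ extends to an ordered field embedding $g:Q\to\No$ that fixes $k$.

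We claim that the standard part of every finite element of $Q$ lies in $k$. If $c\in M_G$ with $G\subsetneq F$, then $f_n(c)\in\N_G$. Each coefficient of its normal form is definable from $f_n(c)$ and an ordinal, namely its position in the series. So it belongs to $\R\cap M_G\subseteq k$. The series with coefficients in $k$ form a field, and this field therefore contains $g(Q)$. For a finite $s\in Q$, the number $\st(s)=\st(g(s))$ is the coefficient of $\omega^0$ in $g(s)$. This proves the claim.

A nonzero element of $\R\otimes_kQ$ can be written as $\sum_ir_i\otimes s_i$, where the $r_i$ are linearly independent over $k$ and $|s_1|=\max_i|s_i|>0$. The two quotients
$$
\frac{\sum_ir_is_i}{s_1}\in M\qquad\text{and}\qquad\frac{\sum_ir_ig(s_i)}{g(s_1)}\in\No
$$
have the same standard part $\sum_ir_i\st(s_i/s_1)$. It is nonzero by the claim and linear independence. Hence the natural maps from $\R\otimes_kQ$ to $M$ and to $\No$ are injective and induce the same order. By quantifier elimination, $g\cup\mathrm{id}_\R$ is a well-defined elementary map.

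Extend this map to $M_F$ along the canonical well-ordering of $M_F$, using the selector of $\No$. Let $g_F$ be the restriction of the result to $M_F$, and put
$$
f_{n+1}:=f_n\cup\bigcup_{|F|=n}g_F.
$$
By Corollary \ref{least} this is a function, and it fixes the reals in its domain.

To see that it is elementary, take a formula true of finitely many elements of $M_{(n+1)}$ and group these elements by their supports. Corollary \ref{layers} reduces the formula to a sentence over $M_{(n)}$ and to statements that each involve a single $M_F$. The former is preserved by $f_n$ and the latter by the maps $g_F$.

No choices were made in the recursion, so $f_{n+1}\in\N_\varnothing$ and the sequence $(f_n)$ exists. Its union is the required embedding.
\end{proof}

\begin{corollary}
In $\N$, every ordered field embeds in a Hahn field $\R((\Delta))$ for some ordered abelian group $\Delta$.
\end{corollary}

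\begin{proof}
Let $\Delta$ be the subgroup of $\No$ generated by the exponents occurring in the image of the field.
\end{proof}

The group $\Delta$ obtained here may be larger than the value group of the field.

\section{Analytical representation of conical halfspaces and convex cones}\label{sec6}

We use the terminology of \cite{Gor}. Let $K$ be a nonempty convex cone in a real vector space $V$. It is \textit{asymmetric} if $0\notin K$, and $L_K$ denotes the largest subspace with $K+L_K=K$. An asymmetric convex cone $H$ is a \textit{conical halfspace} exactly when $V=(-H)\cup L_H\cup H$.

A \textit{cortege} is a linearly ordered family $\mathcal{F}$ of linear functions on $V$ with two properties. First, each nonempty set $\mathcal{F}_x:=\{l\in\mathcal{F}\mid l(x)\ne0\}$ has a least element $l_x$. Second, every member of $\mathcal{F}$ equals $l_x$ for some $x$. The associated \textit{step-linear function} takes the value $l_x(x)$ at $x$, or $0$ if $\mathcal{F}_x$ is empty.

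\begin{proposition}\label{linear}
In $\N$, let $K\subset V$ be an asymmetric convex cone and let $y\in V\setminus K$. There is an $\R$-linear map $\Phi:V\to\No$ that is positive on $K$, vanishes on $L_K$, and satisfies $\Phi(y)\le0$.
\end{proposition}

\begin{proof}
Take the axioms of ordered fields and the diagram of $\R$. Add constants $\dot x$ for $x\in V$, with axioms saying that $x\mapsto\dot x$ is $\R$-linear, positive on $K$, zero on $L_K$, and nonpositive at $y$.

A finite part of this theory involves a finite-dimensional subspace $V_0\ni y$ and the positivity of finitely many $x_1,\dots,x_m\in K\cap V_0$. The convex hull of these points misses the closed cone
$$
\{\mu y\mid\mu\ge0\}+(V_0\cap L_K).
$$
Otherwise $\mu y\in K+L_K=K$, which is impossible both for $\mu=0$ and for $\mu>0$. Strict separation in $V_0$ gives a linear function that satisfies this finite part in $\R$.

By compactness there is a map with the required properties into an ordered field containing $\R$. Compose it with the embedding of Theorem \ref{fields}.
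\end{proof}

\begin{theorem}\label{cones}
The following hold in $\N$.

(i) For every asymmetric conical halfspace $H$ there is a step-linear function $u$ with $H=\{x\mid u(x)>0\}$ and $L_H=\{x\mid u(x)=0\}$. Its cortege can be chosen so that all the sets $\mathcal{F}_x$ are well-ordered.

(ii) For an asymmetric convex cone $K$, let $\mathcal{U}_K$ be the family of step-linear functions that are positive on $K$ and vanish on $L_K$. Then $\mathcal{U}_K\ne\varnothing$, and
$$
K=\bigcap_{u\in\mathcal{U}_K}\{x\mid u(x)>0\},\qquad L_K=\bigcap_{u\in\mathcal{U}_K}\{x\mid u(x)=0\}.
$$
\end{theorem}

\begin{proof}
Let $\Phi:V\to\No$ be $\R$-linear, and let $\Gamma$ be the set of leading exponents of the nonzero elements of $\Phi(V)$. For $\gamma\in\Gamma$, let $l_\gamma(x)$ be the coefficient of $\omega^\gamma$ in $\Phi(x)$. Ordered by decreasing $\gamma$, these linear functions form a cortege in which every $\mathcal{F}_x$ is well-ordered. Its step-linear function is the leading coefficient of $\Phi(x)$, so it has the same sign as $\Phi(x)$.

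Proposition \ref{linear} with $K=H$ and $y=0$ now gives (i). Applied to an arbitrary $y\notin K$, it gives $\mathcal{U}_K\ne\varnothing$ and the first equality in (ii).

Suppose $u(y)=0$ for all $u\in\mathcal{U}_K$. Then $u(x+ty)=u(x)>0$ for all $x\in K$, $t\in\R$ and $u\in\mathcal{U}_K$. By the first equality $x+ty\in K$, so $y\in L_K$. The reverse inclusion holds by definition.
\end{proof}

\begin{remark}
The compactness argument also embeds every ordered abelian group of $\N$ in the additive group of an ordered field. Indeed, a finitely generated subgroup is isomorphic to $\mathbb{Z}^n$, and the convex hull of finitely many of its positive elements misses $0$. So Theorem \ref{fields} contains, as its additive case, the validity in $\N$ of Hahn's theorem for groups, the statement considered in \cite{Glu,EhrMO}.
\end{remark}

The next example shows that Theorem \ref{cones} cannot be proved from dependent choice (DC).

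\begin{example}
Ribe \cite{Ribe} constructed explicitly a separable quasi-Banach space $V$, a vector $e\ne0$, and a linear surjection $q:V\to\ell_1$ with kernel $\R e$, such that every continuous linear function on $V$ vanishes at $e$. Let $H$ consist of the positive multiples of $e$ and of all $x$ for which the first nonzero coordinate of $q(x)$ is positive. Then $H$ is an asymmetric conical halfspace.

A step-linear function that is positive on $H$ must have in its cortege some $l$ with $l(e)\ne0$. Such an $l$ is discontinuous. There is a model of $\mathrm{ZF}+\mathrm{DC}$ in which every set of reals has the Baire property \cite{Shelah}. There every linear function on a separable quasi-Banach space is continuous, so no step-linear function is positive on $H$.
\end{example}

\section{Conclusions}

Birthday functions isolate the part of a well-ordering that is used when an embedding is built by transfinite recursion. For complete NIP theories with infinite models in well-orderable languages, distality decides whether their existence on elementary extensions amounts to AC (Theorem \ref{main}). In the distal case the construction survives in Cohen's model. This yields there the surreal representation of ordered fields (Theorem \ref{fields}) and the step-linear representation of asymmetric convex cones (Theorem \ref{cones}).

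Three questions are left open. The proof of Proposition \ref{critical} depends on NIP, and we do not know for which theories with the independence property $\B(T)$ implies AC. We have not compared the principles $\B(T)$ for different distal theories, such as dense linear orders and real closed fields. Finally, we do not know whether in $\N$ every real closed field with value group $\Gamma$ has a valuation-preserving embedding in $\R((\Gamma))$.

\end{document}
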